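# EXACT EFFICIENCY OF BLACK-BOX BREGMAN METHODS FOR SKEW-SYMMETRIC VARIATIONAL INEQUALITIES IN EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *For a monotone variational inequality, the two-stage method with Bregman divergence reaches a gap of order $LR/(\sigma N)$ after $N$ operator evaluations. Here $L$ is the Lipschitz constant, $\sigma$ is the strong convexity constant, and $R$ is the Bregman radius of the feasible set. A limit to the improvement of this estimate is established for deterministic methods that access the geometry of the problem through an oracle, with a number of queries independent of the dimension. No such method guarantees a gap below $LR/(\sigma\omega_N)$, where $\omega_N=\sum_{k=1}^{N+1}|\cos\frac{k\pi}{N+2}|\sim 2N/\pi$. For skew-symmetric affine operators and norms generated by an inner product, this bound is exact for every $N$. It is attained by a new method with one Bregman projection per iteration. For the same norms and all monotone Lipschitz-continuous operators, a version of the method lowers the constant 2 of mirror-prox to 11/6.*

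**Keywords:** *variational inequality, monotonicity, Bregman divergence, two-stage method, gap function, lower complexity bound, optimal method.*

## INTRODUCTION

Saddle-point problems, matrix games, and many equilibrium models lead to variational inequalities with monotone operators [1]. Most explicit methods for them descend from the algorithms of Korpelevich [2] and Popov [3]. Nemirovski's mirror-prox [4] and Nesterov's dual extrapolation [5] carried the first of these over to Bregman divergences. Nomirovskii, Rublyov, and Semenov [6] studied a Bregman version of the second, which needs one operator value and one projection onto the feasible set per iteration. The leading term of their gap estimate has the form $cLR/(\sigma N)$, with any $c>1+\sqrt2$.

When $N$ counts operator values, mirror-prox and dual extrapolation with step $\sigma/L$ give $c=2$. So do the optimistic and reflected schemes [7–9] with step $\sigma/(2L)$. Shehu [10] showed that this step cannot be enlarged in the forward-reflected-backward method for monotone inclusions. However, a result about one scheme leaves open what other extrapolation and averaging rules can achieve.

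Lower bounds of order $1/N$ go back to Nemirovskii and Yudin [11, 12]. Ouyang and Xu [13] proved them for bilinear saddle-point problems, and Loginov et al. [14] recently found bounds for problems with mismatched norms. These works determine orders of convergence and do not match the constants of the upper bounds. Exact constants are known for smooth convex minimization [15, 16], and Shugart and Altschuler [17] obtained sharp rates for unconstrained quadratic min-max problems. The closest work to ours is that of Dragomir, Taylor, d'Aspremont, and Bolte [18] on relatively smooth minimization. We take two ideas from it: the distance generating function is part of the black box, and a hard instance arises from a nearly nonsmooth function that preserves a chain of coordinate subspaces.

The present paper proves that $c\ge\pi/2$ for all deterministic black-box Bregman methods in sufficiently high dimension. For skew-symmetric affine operators and inner-product norms, with an arbitrary distance generating function, we find the exact worst-case gap for each $N$ and a method that attains it. Both halves of this result come from the polar decomposition of one tridiagonal matrix. Its skew-symmetric factor supplies the coefficients of the method, and its symmetric factor supplies the geometry of the hard problem. For the whole class considered in [6], the best asymptotic constant is only located in the interval $[\pi/2,2]$.

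## PROBLEM STATEMENT AND DESCRIPTION OF THE METHODS

Let $E$ be a finite-dimensional real space with norm $\|\cdot\|$, dual norm $\|\cdot\|_*$, and pairing $(a,x)$ between $E^*$ and $E$. We call the norm *Euclidean* if it is generated by some inner product.

As in [6], a *distance generating function* is a closed convex function $\varphi:E\to\mathbb R\cup\{+\infty\}$ with three properties. It is continuously differentiable on $\operatorname{int}\operatorname{dom}\varphi\neq\varnothing$, the norm of its gradient tends to infinity at the boundary of this set, and

$$V(y,x):=\varphi(y)-\varphi(x)-(\nabla\varphi(x),y-x)\ge\frac\sigma2\|y-x\|^2 .$$

For a closed convex set $X$ that meets $\operatorname{int}\operatorname{dom}\varphi$, put

$$P_x^X(a)=\arg\min_{y\in X}\{V(y,x)-(a,y-x)\}.$$

The minimizer is unique and lies in $\operatorname{int}\operatorname{dom}\varphi$.

We consider the variational inequality

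$$\text{find } x\in C:\quad (Ax,y-x)\ge0\quad\forall y\in C \tag{1}$$

under the following conditions:

- the set $C\subseteq\operatorname{dom}\varphi$ is convex and compact;
- the operator $A:E\to E^*$ is monotone and $L$-Lipschitz on $C$;
- a point $x_0\in C\cap\operatorname{int}\operatorname{dom}\varphi$ is given, and $R=R_C(x_0)$ is positive and finite, where $R_C(x)=\sup_{y\in C}V(y,x)$.

The operator is called *skew-symmetric* if $Ax=Bx+b$ with $B$ linear and $(Bx,x)\equiv0$. Accuracy is measured by the gap function

$$G(z)=\max_{y\in C}(Ay,z-y).$$

Theorem 2 of [6] states that for $0<\lambda<(\sqrt2-1)\sigma/L$ the two-stage method, using $N$ operator values, produces a point $z_N$ with

$$G(z_N)\le\frac{\lambda^{-1}R_C(x_1)+(L/\sigma)V(x_1,y_0)}{N},\qquad x_1=P^C_{x_0}(-\lambda Ay_0), \tag{2}$$

where $y_0\in C$ is a second starting point.

We now specify the methods that compete with it. A *black-box Bregman method* in $E=\mathbb R^\nu$ is a deterministic procedure that receives $x_0,L,\sigma,R$, makes queries adaptively, and returns a point of $E$. There are two kinds of queries:

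- an *operator query* returns $Ax$ for a chosen $x\in E$;
- a *geometric query* returns one of $\varphi(x)$, $\nabla\varphi(x)$, $\|x\|$, $\|a\|_*$, $P_x^X(a)$, where $X$ is $C$, $E$, or a chosen half-space. If the requested object is undefined, this is reported.

**Remark 1.** This class contains mirror-prox, dual extrapolation, the method of [6], and their variants with adaptive steps. Arguments need not lie in the span of earlier answers. The method is not given formulas for $\varphi$, $C$, or the norm. Evaluating two blocks of $A$ at different points, as alternating primal–dual methods do, counts as two operator queries.

All our upper bounds are obtained from one scheme. Throughout, $m=N+1$, and $\|M\|_2$ is the spectral norm of a matrix $M$.

**Algorithm 1. Extrapolation with memory.** Choose a strictly upper triangular $m\times m$ matrix $U$ such that the numbers $w_j=U_{j,j+1}$ are nonnegative and $W=\sum_{j=1}^Nw_j>0$. Put $y_0=x_0$.

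**Step 1.** For $n=1,\dots,N$, calculate

$$s_n=\sum_{j=1}^n\bigl(w_jAy_j-U_{j,n+1}(Ay_j-Ay_{j-1})\bigr),\qquad y_n=P^C_{x_0}\Bigl(-\frac\sigma Ls_n\Bigr).$$

**Step 2.** Return $z_N=W^{-1}\sum_{n=1}^Nw_ny_n$.

The coefficient of $Ay_n$ in $s_n$ is zero. Hence the algorithm is explicit. It uses the $N$ values $Ay_0,\dots,Ay_{N-1}$ and $N$ projections.

**Remark 2.** If the only nonzero entries of $U$ are $w_1=\dots=w_N=w$, then $s_n=w(Ay_1+\dots+Ay_{n-1})+wAy_{n-1}$. This is the known optimistic dual averaging scheme [7]. While the constraints are inactive, its recursion is that of [6], apart from the initial step. The new element is the use of entries above the first superdiagonal.

## THE MAIN INEQUALITY AND AN EXTREMAL MATRIX

Fix $y\in C$. For the analysis only, put $y_m=y$ and

$$d_k=y_k-y_{k-1},\qquad a_k=Ay_k-Ay_{k-1}\qquad(1\le k\le m),$$

$$D=\sum_{k=1}^m\|d_k\|^2,\qquad \Lambda(M)=\sum_{j,k=1}^mM_{jk}(a_j,d_k).$$

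**LEMMA 1.** For Algorithm 1,

$$W(Ay,z_N-y)\le\frac L\sigma V(y,x_0)-\Lambda(U)-\frac L2D. \tag{3}$$

If the norm is Euclidean, then for every real $m\times m$ matrix $M$,

$$|\Lambda(M)|\le L\|M\|_2D. \tag{4}$$

**Proof.** Put $s_0=0$. For $0\le n\le N$, the point $y_n$ minimizes the $L$-strongly convex function $(s_n,\cdot)+\frac L\sigma V(\cdot,x_0)$ on $C$. Therefore

$$(s_n,d_{n+1})+\frac L\sigma\bigl(V(y_{n+1},x_0)-V(y_n,x_0)\bigr)\ge\frac L2\|d_{n+1}\|^2 .$$

Sum these inequalities over $n$. Changing the order of summation gives

$$\sum_{n=1}^N(s_n,d_{n+1})=\sum_{j=1}^Nw_j(Ay_j,y-y_j)-\Lambda(U).$$

By monotonicity, $(Ay_j,y-y_j)\le(Ay,y-y_j)$, and (3) follows.

For (4), take an orthonormal basis of $E$ and its dual basis. Applying the definition of $\|M\|_2$ in each coordinate, and then the Cauchy–Schwarz inequality, we get

$$|\Lambda(M)|\le\|M\|_2\Bigl(\sum_j\|a_j\|_*^2\Bigr)^{1/2}D^{1/2}.$$

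It remains to use $\|a_j\|_*\le L\|d_j\|$. ■

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $e_0=e_{m+1}=0$. Define a skew-symmetric matrix $K$ by

$$Ke_k=e_{k-1}-e_{k+1}.$$

Write its polar decomposition as $K=J|K|$, where $|K|=(K^\top K)^{1/2}$ and $J=0$ on $\ker K$. Put

$$\omega_N=\sum_{k=1}^{N+1}\Bigl|\cos\frac{k\pi}{N+2}\Bigr|.$$

With $t=\pi/(2N+4)$, summation of cosines gives $\omega_N=\csc t-1$ for odd $N$ and $\omega_N=\cot t-1$ for even $N$. Since $1/t-1/5<\cot t<\csc t<1/t+1/5$ on $(0,\pi/6]$, we have

$$\frac{2N}\pi<\omega_N<\frac{2(N+1)}\pi. \tag{5}$$

**LEMMA 2.** The matrix $J$ is skew-symmetric, $\|J\|_2\le1$, all $J_{k,k+1}$ are nonnegative, and

$$\sum_{k=1}^NJ_{k,k+1}=\frac12\operatorname{tr}|K|=\omega_N .$$

The off-diagonal entries of $|K|$ are nonpositive.

**Proof.** For $\theta=l\pi/(m+1)$, $l=1,\dots,m$, the vector $(\mathrm i^k\sin k\theta)_{k=1}^m$ is an eigenvector of $K$ with eigenvalue $2\mathrm i\cos\theta$. The corresponding eigenvalues of $|K|$ and $J$ are $2|\cos\theta|$ and $\mathrm i\operatorname{sign}\cos\theta$. These eigenvectors are orthogonal, so $J^\top=-J$, $\|J\|_2\le1$, and $\operatorname{tr}|K|=2\omega_N$.

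For any skew-symmetric $M$ with $\|M\|_2\le1$,

$$2\sum_kM_{k,k+1}=\operatorname{tr}(M^\top K)\le\operatorname{tr}|K|,$$

with equality for $M=J$. Conjugating $J$ by a suitable diagonal matrix of signs gives such an $M$ with $M_{k,k+1}=|J_{k,k+1}|$. Thus $\sum|J_{k,k+1}|\le\sum J_{k,k+1}$, which forces $J_{k,k+1}\ge0$.

Finally, $Y=I-K^\top K/4$ is symmetric, has nonnegative entries, and has spectrum in $[0,1]$. On this interval, $\sqrt{1-s}=1-\sum_{l\ge1}\gamma_ls^l$ with $\gamma_l>0$. Hence $|K|=2I-2\sum_l\gamma_lY^l$ has nonpositive off-diagonal entries. ■

## EFFICIENCY ESTIMATES OF ALGORITHM 1

We will use the standard fact that a finite Toeplitz matrix $(c_{k-j})$ has spectral norm at most $\max_{|\zeta|=1}|\sum_rc_r\zeta^r|$. Part (a) of the next theorem is the usual analysis of optimistic schemes and is included for comparison. Part (c) combines monotonicity inequalities in the manner of Zames–Falb multipliers [19].

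**THEOREM 1.** For problem (1) with any distance generating function, Algorithm 1 has the following properties.

(a) For any norm, if $U$ has nonnegative entries and $\|U+U^\top\|_2\le1$, then $G(z_N)\le LR/(\sigma W)$. In particular, $w=1/2$ in Remark 2 gives $G(z_N)\le2LR/(\sigma N)$.

(b) If the norm is Euclidean, $A$ is skew-symmetric, and $U$ is the strictly upper triangular part of $J$, then

$$G(z_N)\le\frac{LR}{\sigma\omega_N}<\frac\pi2\cdot\frac{LR}{\sigma N}.$$

(c) If the norm is Euclidean and $U$ is given by (6) below, then for every monotone $L$-Lipschitz operator,

$$G(z_N)\le\frac{11}6\cdot\frac{LR}{\sigma N}.$$

**Proof.** By (3), the estimate $G(z_N)\le LR/(\sigma W)$ holds whenever $-\Lambda(U)\le LD/2$ for all $y\in C$. We check this condition in each case.

(a) We have

$$-\Lambda(U)\le L\sum_{j<k}U_{jk}\|d_j\|\|d_k\|\le\frac L2\|U+U^\top\|_2D .$$

(b) Here $(a_j,d_k)=(Bd_j,d_k)=-(a_k,d_j)$. Therefore $\Lambda(U)=\frac12\Lambda(U-U^\top)=\frac12\Lambda(J)$. Now apply (4), Lemma 2, and (5).

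(c) Put

$$p(\zeta)=25-5\zeta-4\zeta^2-3\zeta^3-2\zeta^4-\zeta^5,\qquad \beta(\zeta)=\frac{\zeta^5p(1/\zeta)}{p(\zeta)}=\sum_{r\ge0}\beta_r\zeta^r,$$

and let $\beta_r=0$ for $r<0$. The polynomial $p$ has no zeros in the closed unit disc, and $|\beta|=1$ on the unit circle. The exact values of $\beta_0,\dots,\beta_5$ are

$$-0.04,\quad-0.088,\quad-0.144,\quad-0.20768,\quad-0.278336,\quad0.885184 .$$

Define

$$U=M+F,\qquad M_{jk}=\tfrac12\beta_{4+k-j},\qquad F_{jk}=-\tfrac12\beta_{4-|k-j|}. \tag{6}$$

Then $U$ is strictly upper triangular, $\|M\|_2\le1/2$, and

$$w_j=\tfrac12(\beta_5-\beta_3)=0.546432>6/11 .$$

Moreover, $2F_{jk}=\sum_{l=1}^5c_l\,(l-|j-k|)_+$, where $s_+=\max\{s,0\}$ and

$$(c_1,\dots,c_5)=(0.006976,\ 0.00768,\ 0.008,\ 0.008,\ 0.04).$$

The number $(l-|j-k|)_+$ counts the blocks of $l$ consecutive integers that contain both $j$ and $k$. Hence $\Lambda(F)$ is a nonnegative combination of sums of the form

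$$\sum_{j,k=r}^{r'}(a_j,d_k)=(Ay_{r'}-Ay_{r-1},\,y_{r'}-y_{r-1})\ge0,\qquad 1\le r\le r'\le m .$$

By (4), $-\Lambda(U)\le-\Lambda(M)\le LD/2$. ■

**Remark 3.** For $N=3$, the method of part (b) is

$$s_1=\frac{2Ay_0}{\sqrt5},\quad s_2=\frac{3Ay_1}{\sqrt5},\quad s_3=\frac{Ay_0+Ay_1+3Ay_2}{\sqrt5},\quad z_3=\frac{2y_1+y_2+2y_3}5,$$

and $\omega_3=\sqrt5$.

**Remark 4.** The method of part (b) depends on $N$ and stores all operator values. Both features can be removed at an arbitrarily small loss in the asymptotic constant. Fix $l\ge1$, put $U_{j,j+r}=\frac2{\pi r}\bigl(1-\frac r{l+1}\bigr)$ for odd $r\le l$, and set the other entries to zero. Then $U-U^\top$ is a truncated discrete Hilbert transform. Its symbol is $\mathrm i$ times a Fejér mean of $\operatorname{sign}\theta$, so its norm is at most 1. The proof of (b) gives the constant $\frac\pi2(1+1/l)$ with $O(l)$ stored vectors.

## LOWER BOUND FOR BLACK-BOX BREGMAN METHODS

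In this section, $(\cdot,\cdot)$ and $|\cdot|$ denote the standard inner product and length of coordinate vectors. In $\mathbb R^m$, put

$$v_0=0,\qquad v_k=e_1+\dots+e_k,\qquad \Delta=\operatorname{conv}\{v_0,\dots,v_m\},\qquad A_0\xi=K\xi-e_1 .$$

Then $A_0v_j=-e_j-e_{j+1}$ and $(A_0v_j,v_j-v_k)=\operatorname{sign}(k-j)$. Thus $A_0$ describes the familiar game in which the player who names the larger number wins. Let $\Pi_k$ set all coordinates after the $k$th to zero. Note that $\Pi_k\Delta\subseteq\Delta$.

Starting from the origin, each evaluation of $A_0$ uncovers one new coordinate. We need a distance generating function that uncovers none. The diagonal function $|\xi|^2/2$ has this property, but it leads only to the asymptotic constant 1. The next lemma uses the norm defined by $|K|$ and conceals the off-diagonal entries of this matrix.

**LEMMA 3.** For every $\varepsilon>0$ there are a positive definite matrix $H$ with $K^\top H^{-1}K\preceq H$ and a distance generating function $f$ on $\mathbb R^m$, 1-strongly convex in the norm $(H\xi,\xi)^{1/2}$, such that $\Delta\subset\operatorname{int}\operatorname{dom}f$, $f(0)=0$, and

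$$f(\Pi_k\xi)\le f(\xi)\qquad\forall\xi\in\mathbb R^m,\ \ 0\le k\le m, \tag{7}$$

$$\max_\Delta f\le\omega_N+\varepsilon. \tag{8}$$

**Proof.** Take $\delta>0$ and put $H=|K|+\delta I$. Since $K$ commutes with $|K|$, we have $K^\top H^{-1}K=|K|^2H^{-1}\preceq H$. By Lemma 2, $H_{ij}\le0$ for $i\ne j$.

For $\kappa>\|H\|_2$, the Cholesky factorization with reversed order of coordinates gives

$$\kappa I-H=\sum_{j=1}^mr_jr_j^\top,\qquad r_j=(r_{1j},\dots,r_{jj},0,\dots,0)^\top,\quad r_{jj}>0 .$$

In terms of entries, for $i<j$,

$$\kappa-H_{jj}=r_{jj}^2+\sum_{l>j}r_{jl}^2,\qquad -H_{ij}=r_{ij}r_{jj}+\sum_{l>j}r_{il}r_{jl}.$$

Descending induction on $j$ shows that, as $\kappa\to\infty$,

$$r_{jj}=\kappa^{1/2}+O(\kappa^{-1/2}),\qquad r_{ij}=|H_{ij}|\kappa^{-1/2}+O(\kappa^{-3/2})\quad(i<j). \tag{9}$$

Let $\Omega=(-\delta,1+\delta)^m$ and $t_j=\sup_{\xi\in\Omega}\sum_{i<j}r_{ij}\xi_i\ge0$. By (9),

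$$\kappa^{1/2}t_j\to(1+\delta)\sum_{i<j}|H_{ij}|. \tag{10}$$

For $s\in\mathbb R$, let $\rho$ be the distance from $s$ to $[0,1]$. Put $\chi(s)=\rho^2/(\delta-\rho)$ if $\rho<\delta$, and $\chi(s)=+\infty$ otherwise. Define

$$f(\xi)=\frac\kappa2|\xi|^2-\frac12\sum_{j=1}^m\bigl((r_j,\xi)-t_j\bigr)_+^2+\sum_{j=1}^m\chi(\xi_j). \tag{11}$$

The functions $h_j(s)=\frac12s^2-\frac12(s-t_j)_+^2$ are convex and continuously differentiable, and the factorization turns (11) into

$$f(\xi)=\frac12(H\xi,\xi)+\sum_jh_j\bigl((r_j,\xi)\bigr)+\sum_j\chi(\xi_j). \tag{12}$$

Hence $f$ has the required strong convexity. It is continuously differentiable on $\operatorname{dom}f=\Omega\supset\Delta$, and both $f$ and $|\nabla f|$ tend to infinity at the boundary. Clearly, $f(0)=0$.

To prove (7), it suffices to take $\xi\in\Omega$. Then $\eta=\Pi_k\xi\in\Omega$. For $j>k$ we have $\eta_j=0$, so $(r_j,\eta)\le t_j$ and $\chi'(\eta_j)=0$. For $j\le k$, the vector $r_j$ is supported on the first $k$ coordinates. By (11), so is $\nabla f(\eta)$. Therefore

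$$f(\xi)\ge f(\eta)+(\nabla f(\eta),\xi-\eta)=f(\eta).$$

To prove (8), we evaluate (12) at a vertex $v_k$ and let $\kappa\to\infty$. If $j>k$, then $(r_j,v_k)\to0$ by (9), and $h_j(s)\le s^2/2$. If $j\le k$, then $(r_j,v_k)=\kappa^{1/2}+o(1)$, and $h_j(s)\le t_js$ for $s\ge0$. Using (10) and the signs of $H_{ij}$, we obtain

$$\limsup_{\kappa\to\infty}f(v_k)\le\frac12\sum_{j\le k}H_{jj}-\sum_{i<j\le k}|H_{ij}|+(1+\delta)\sum_{i<j\le k}|H_{ij}|\le\omega_N+\delta\Bigl(\frac m2+\sum_{i<j}|H_{ij}|\Bigr).$$

The expression in the last parentheses does not depend on $\delta$. Choose $\delta$ small and then $\kappa$ large. Since $f$ attains its maximum on $\Delta$ at a vertex, (8) follows. ■

Next we hide this problem in a larger space by the resisting oracle technique of [11]. Let $Q$ be a $\nu\times m$ matrix with orthonormal columns $q_1,\dots,q_m$, and let $x_\perp=x-QQ^\top x$. On $E=\mathbb R^\nu$ define

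$$\begin{gathered}\|x\|^2=(HQ^\top x,Q^\top x)+|x_\perp|^2,\qquad \varphi(x)=f(Q^\top x)+\tfrac12|x_\perp|^2,\\ C=Q\Delta,\qquad Ax=QA_0(Q^\top x),\qquad x_0=0 .\end{gathered} \tag{13}$$

This norm is Euclidean, and $\|a\|_*^2=(H^{-1}Q^\top a,Q^\top a)+|a_\perp|^2$. The operator is skew-symmetric, and by Lemma 3 we may take $\sigma=L=1$. Inequality (7) with $k=0$ gives $\nabla\varphi(0)=0$. Thus $R=\max_\Delta f\le\omega_N+\varepsilon$, and $R$ does not depend on $Q$.

**LEMMA 4.** Let $0\le k<m$, and let $Z$ be a subspace that contains $q_1,\dots,q_k$ and is orthogonal to $q_{k+1},\dots,q_m$. Consider a query to problem (13) whose vector arguments, including the normal of a half-space, lie in $Z$.

If the query is geometric, its answer is determined by the query, $Z$, and $q_1,\dots,q_k$, and a vector answer lies in $Z$. If it is an operator query, its answer is determined by the query and $q_1,\dots,q_{k+1}$.

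**Proof.** For $x\in Z$,

$$Q^\top x=\sum_{j\le k}(q_j,x)e_j,\qquad x_\perp=x-\sum_{j\le k}(q_j,x)q_j .$$

So the restrictions of $\varphi$ and of both norms to $Z$ involve only $q_1,\dots,q_k$. The same holds for $C\cap Z=\operatorname{conv}\{Qv_0,\dots,Qv_k\}$. The vector $A_0(Q^\top x)$ is supported on the first $k+1$ coordinates, which proves the last assertion.

Let $\Pi$ be the standard orthogonal projector onto $Z$. Then $Q^\top\Pi=\Pi_kQ^\top$ and $(\Pi y)_\perp=\Pi(y_\perp)$. By (7),

$$\varphi(\Pi y)\le\varphi(y)\quad\forall y\in E .$$

Thus a point $x\in Z\cap\operatorname{dom}\varphi$ minimizes $\varphi$ on $x+Z^\perp$. Consequently, $\nabla\varphi(x)$ lies in $Z$ and is the gradient of $\varphi|_Z$.

Finally, $P_x^X(a)$ minimizes $\varphi(y)-(\nabla\varphi(x)+a,y)$ on $X$. The map $\Pi$ does not increase this function and sends each permitted set $X$ into itself. Hence $X$ meets the open set $\operatorname{dom}\varphi$ if and only if $X\cap Z$ does. In that case the unique minimizer lies in $X\cap Z$ and is found from $\varphi|_Z$. ■

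We can now prove the main result.

**THEOREM 2.** Let $N\ge1$, $T\ge0$, $\nu\ge3T+2N+2$, and $\varepsilon>0$. Consider any black-box Bregman method in $\mathbb R^\nu$ that makes at most $N$ operator queries and at most $T$ geometric queries. There is a problem (1) with a Euclidean norm and a skew-symmetric operator on which its output $z$ satisfies

$$G(z)\ge\frac{LR}{\sigma(\omega_N+\varepsilon)} .$$

**Proof.** We run the method on problem (13) and choose the columns of $Q$ along the way. After $k$ operator queries, the columns $q_1,\dots,q_k$ are fixed. When a new query arrives, let $Z$ be the span of these columns and of all vector arguments used so far, including the current ones.

A geometric query is answered according to Lemma 4. For an operator query, we first choose a unit vector $q_{k+1}\perp Z$ and then answer according to Lemma 4. When the method returns $z$, we choose the remaining orthonormal columns orthogonal to $z$, to all arguments, and to the earlier columns. The column $q_m$ is among these, since $m=N+1$.

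Each new column must be orthogonal to at most $3T+N$ arguments, one output, and $N$ earlier columns. The assumption on $\nu$ makes this possible. By Lemma 4, all the answers are correct for the completed matrix $Q$, so the method returns $z$ on the corresponding problem.

For $y=Qv_m\in C$ we have $Ay=-q_m$, $(q_m,y)=1$, and $(q_m,z)=0$. Therefore

$$G(z)\ge(Ay,z-y)=1\ge\frac R{\omega_N+\varepsilon}.$$

Since $L=\sigma=1$, the theorem is proved. ■

For a class of problems, let $\mathcal E_N$ be the infimum, over black-box Bregman methods, of the supremum of $\sigma G(z)/(LR)$ over the problems of this class in all dimensions. The methods make at most $N$ operator queries, and the number of their geometric queries is bounded independently of the problem and its dimension.

**COROLLARY 1.** For every $N\ge1$, the following relations hold.

- For skew-symmetric operators and Euclidean norms, $\mathcal E_N=1/\omega_N$. In particular, $N\mathcal E_N\to\pi/2$.
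- For monotone operators and Euclidean norms, $1/\omega_N\le\mathcal E_N\le11/(6N)$.
- For monotone operators and arbitrary norms, $1/\omega_N\le\mathcal E_N\le2/N$.

For $N=1$ and $N=2$, the equality $\mathcal E_N=1/\omega_N$ holds in all three classes.

**Proof.** The three relations follow from Theorems 1 and 2 and from (5). For the last assertion, note that $\omega_1=1$ and $\omega_2=\sqrt2$. Apply Theorem 1(a) with $w_1=1$ and with $w_1=w_2=1/\sqrt2$, respectively, the other entries of $U$ being zero. ■

**Remark 5.** Estimate (2) is centered at $x_1$ instead of $x_0$, but it is subject to the same limit. In problem (13), take $y_0=x_0$ and $0<\lambda<1$. By Lemma 4 and the optimality condition for $x_1$, we have $x_1=sq_1$ and $\nabla\varphi(x_1)=\mu q_1$ with $0\le s\le1$ and $0\le\mu\le\lambda$. Hence $V(x_1,y_0)\le1$ and $R_C(x_1)\le R+1$.

Suppose that, with fixed $c,c'\ge0$, black-box Bregman methods as in Corollary 1 guarantee

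$$G(z)\le\frac{L}{\sigma N}\bigl(cR_C(x_1)+c'V(x_1,y_0)\bigr)$$

for every $N$. Then $N\le c(\omega_N+\varepsilon+1)+c'$ for every $N$, and (5) gives $c\ge\pi/2$.

## CONCLUSIONS

The leading constant in the efficiency estimate of the two-stage method [6], which exceeds $1+\sqrt2$, cannot be brought below $\pi/2$ by any deterministic black-box Bregman method whose number of queries is independent of the dimension. In this model, mirror-prox is therefore asymptotically within the factor $4/\pi$ of optimal. For skew-symmetric operators and Euclidean norms, the worst-case gap after $N$ operator values is exactly $LR/(\sigma\omega_N)$, and one projection per iteration suffices to attain it.

For general monotone operators, the best asymptotic constant remains undetermined. It lies in $[\pi/2,11/6]$ for Euclidean norms and in $[\pi/2,2]$ for arbitrary norms. Our lower bound does not cover randomized methods or methods that are given the geometry in closed form, and it would be useful to know how much these can gain.
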